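\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Uball}{\mathbb B}
\newcommand{\Usfer}{\mathbb S}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Ec}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\fc}{\operatorname{fc}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\cball}[2]{{\rm B}[#1;#2]}
\newcommand{\dist}[2]{{\rm dist}(#1;#2)}
\newcommand{\exc}[2]{{\rm exc}(#1;#2)}
\newcommand{\haus}[2]{{\rm haus}(#1;#2)}

\begin{document}

\title{On Lipschitz stable polyhedral approximations of worst-case optimal
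size for finite-dimensional ``split'' feasibility problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether the convex data of a parameterized ``split''
feasibility problem can be replaced by polytopes of the least possible size
without losing their Lipschitzian dependence on the parameter. In
finite-dimensional Euclidean spaces, and for the worst-case size, the answer
is affirmative. For all $\eps,\eta\in(0,1]$, a single list of normals and
offsets is shown to exist with the following property. For every nonempty
compact convex set $K$ in a unit ball of $\R^{n+1}$, the supporting
half-spaces of $K$ with these normals, shifted by these offsets, define a
polytope that lies between the $\eps$- and the $(1+\eta)\eps$-enlargement of
$K$ and has at most $c_n(\eta\eps)^{-n/2}$ faces of all dimensions. This order
is optimal, and the resulting operator is monotone and $(1+\eta)$-Lipschitz in
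the Hausdorff metric. Applied to a family of problems whose data lie in unit
balls and which satisfies an error bound, it yields polyhedral families whose
solution sets converge at the rate $\eps$ and which retain, uniformly in
$\eps$, the error bound and the ensuing Lipschitzian estimates. In contrast,
if the size of the polytope must be bounded by a fixed function of the least
size needed for the individual set at a proportional accuracy, then the
Lipschitz constant must grow at least like the iterated logarithm
$\log^*(1/\eps)$.
\end{abstract}

\section{Introduction}

Let $\X$ and $\Y$ be finite-dimensional Euclidean spaces. The ``split''
feasibility problem, which goes back to \cite{CenElf94}, asks for a point of a
closed convex set $C\subseteq\X$ that a given linear map sends into a closed
convex set $Q\subseteq\Y$. When the data depend on a parameter $p$ varying in
a metric space $(P,d)$, one is led to the family
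$$
  \hbox{find } x\in C(p) \hbox{ such that } A(p,x)\in Q(p)
  \leqno({\rm SFP}_p)
$$
and to its solution map $\Sigma(p)=\{x\in C(p):\ A(p,x)\in Q(p)\}$.
The Aubin property of $\Sigma$ with fixed sets $C$ and $Q$ was studied in
\cite{HuXuYe24a,HuXuYe24b}. In \cite{Uder26}, Uderzo lets all three data vary.
He proves that, under a dual regularity condition, $\Sigma$ inherits from them
Lipschitz lower semicontinuity, calmness and the Aubin property, and that a
global form of the condition does the same for Lipschitz upper semicontinuity.

One of the motivations given in \cite[Section 1]{Uder26} is that polyhedral
data are easier to work with. One would therefore like to replace a problem by
polyhedral ones, and to know whether and how their solutions converge. The
results of \cite{Uder26} estimate the error once the approximating data are
given. They do not say how to produce such data, at what cost, or whether a
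parameterized family remains stable after the replacement. These questions
concern a rule $K\mapsto\Pi(K)$ that assigns a polytope to each compact convex
subset $K$ of a unit ball of $\R^{n+1}$. Three things are required of it.

\begin{itemize}
\item {\it Accuracy.} The Hausdorff distance between $K$ and $\Pi(K)$ should
be of a prescribed order $\eps$.

\item {\it Size.} The polytope should have few faces. The Euclidean ball shows
that the order $\eps^{-n/2}$ cannot be avoided in the worst case.

\item {\it Stability.} An inclusion $K'\subseteq K+r\Uball$ should imply
$\Pi(K')\subseteq\Pi(K)+Lr\Uball$, with $L$ independent of $\eps$. Then
Lipschitzian estimates for $C$ and $Q$, including the one-sided ones, pass to
$\Pi\circ C$ and $\Pi\circ Q$, whatever the parameter space is.
\end{itemize}

Accuracy and stability are easily obtained together, by intersecting the
supporting half-spaces of $K$ whose normals belong to a fixed list (see, e.g.,
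\cite{Rieg21} for polytopes with prescribed normals). However, to approximate
every flat disc the list must contain a number of normals of order
$\eps^{-n}$, and each of them gives a facet when $K$ is a ball. The size is
then the square of the optimal one.

Accuracy and size have a long history. Dudley \cite{Dudl74} attained
$O(\eps^{-n/2})$ facets, and Bronshteyn and Ivanov \cite{BroIva75} attained
$O(\eps^{-n/2})$ vertices. Whether this order can be attained by the total
number of faces remained open for decades. It was proved up to logarithmic
factors in \cite{ArFoMo17}, and in full by Arya, Arya, da Fonseca and Mount
\cite{AAFM22}. In all these constructions the facets or the vertices are
chosen for the given body, and no Lipschitz estimate in $K$ is provided.
Agarwal, Phillips and Yu \cite{AgPhYu10} maintain approximations of finite
point sets with $O(\eps^{-n/2})$ vertices that are stable in a combinatorial
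sense: few points change at each update.

The main result of this paper is that the three requirements are compatible,
even for the total number of faces and with $L$ arbitrarily close to $1$.
Moreover, nothing has to be chosen for the given body. It suffices to take a
fixed list of random normals and to shift the supporting half-spaces outwards
by fixed amounts, which increase slowly along the list. With high probability
this gives the optimal size for all bodies simultaneously.

\subsection{Outline, methodology and contributions}

Section \ref{Sect:2} collects the tools. Section \ref{Sect:3} contains the
main result, Theorem \ref{thm:main}, which strengthens
\cite[Theorem 1.1]{AAFM22}, and its consequences for $({\rm SFP}_p)$. For
bounded data, Theorem \ref{thm:sfp} determines the distance between the exact
and the approximate solution sets up to the factor $1+\eta$, and shows that an
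error bound survives the approximation with the same loss. Corollary
\ref{cor:local} treats unbounded data by truncation, under the local
hypotheses used in \cite{Uder26} for calmness and for the Aubin property.
Section \ref{Sect:4} shows that ``optimal in the worst case'' cannot be
improved to ``optimal for each set''. The constants in the size estimates
depend on the dimension, and no attempt is made to optimize them.

Several ideas are borrowed. Covering a convex surface by means of a maximal
family of disjoint regions is the method of \cite{EwLaRo70,BarLar88}. Counting
faces through the random points that fall in a cap is related to the
witness--collector method \cite{DGGT16}. The use of layers of thickness
proportional to $j^{-2}$, matched to the volumes of caps, is taken from
\cite{AAFM22}. The metric estimates rest on Robinson's convex combination
argument \cite{Robi75}. There are two further ingredients. The first is Lemma
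\ref{lem:cover}, where the packing is carried out in the variable ``point plus
normal'' of Minty \cite{Mint62} and Dudley \cite{Dudl74}. It controls the
whole shape of the caps, whereas \cite[Theorem 4.2]{AAFM22} controls their
volume. The second uses this control to bound all random fluctuations by one
random variable that does not depend on the body. Section \ref{Sect:4} relies
on the colouring argument for shift graphs \cite{ErdHaj68,Lini92}. Ramsey
arguments of the same kind appear in \cite{Kalt07,ALMM19}.

\subsection{Notations}

The closed unit ball and the unit sphere of a Euclidean space are $\Uball$ and
$\Usfer$. The distance from $x$ to a set $S$ is $\dist{x}{S}$, with
$\dist{x}{\varnothing}=+\infty$, and $\cball{S}{r}=\{x:\ \dist{x}{S}\le r\}$.
The excess of $S'$ over $S$ is $\exc{S'}{S}=\sup_{x\in S'}\dist{x}{S}$, and
$\haus{S}{S'}$ is the larger of the two excesses. Sublevel sets are written
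$[\varphi\le r]$, and $a_+=\max\{a,0\}$. A subset of $\Usfer$ is an $r$-net if
it lies within distance $r$ of every point of $\Usfer$.

For $n\ge1$, $\Kc$ is the family of the nonempty compact convex subsets of
$\R^{n+1}$ that lie in some ball of radius $1$. The support function of
$K\in\Kc$ is $h_K(u)=\max_{x\in K}\langle u,x\rangle$. The number of nonempty
faces, of all dimensions, of a polytope $S$ is $\fc(S)$. The notation
$a\lesssim b$ means that $a\le cb$ with $c$ depending only on $n$, and
$\mathbb E$ denotes expectation.

An ellipsoid in $\R^n$ is a set $E=z+M\Uball$, with $M$ symmetric and positive
definite. For ellipsoids, $\lambda E=z+\lambda M\Uball$ denotes the dilation
{\it about the centre}. Note that
\begin{equation}\label{eq:dil}
  E\subseteq\mu E'\quad\Longrightarrow\quad
  \lambda E\subseteq(1+\lambda)\mu E'\qquad(\lambda,\mu>0).
\end{equation}

\section{Preliminaries}\label{Sect:2}

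Whenever a family $({\rm SFP}_p)$ is considered, it is assumed that:
\begin{itemize}
\item[$(a_0)$] $\X$ and $\Y$ are Euclidean spaces of finite dimension at least
$2$;
\item[$(a_1)$] the values of $C$ and $Q$ are nonempty, closed and convex;
\item[$(a_2)$] each map $A(p,\cdot)$ is linear.
\end{itemize}
In Sections \ref{Sect:2} and \ref{Sect:3}, $\eps$ and $\eta$ are numbers in
$(0,1]$, and
$$
  \delta=\eta\eps,\qquad t=5\delta,\qquad m=\delta^{-n/2}.
$$

\subsection{Merit function and error bounds}

It is convenient to use the merit function
$$
  \nu(p,x)=\max\{\dist{A(p,x)}{Q(p)},\ \dist{x}{C(p)}\},
$$
which is convex in $x$ and vanishes exactly when $x\in\Sigma(p)$. The family
satisfies an {\it error bound} with constant $\kappa$ on
$P_0\times V\subseteq P\times\X$ if
$$
  \dist{x}{\Sigma(p)}\le\kappa\,\nu(p,x),\qquad\forall (p,x)\in P_0\times V.
  \leqno({\rm EB})
$$

Let $F$ be a multifunction on $P$ and let $\bar x\in F(\bar p)$. Recall that
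$F$ is lower semicontinuous (l.s.c.) at $(\bar p,\bar x)$ if
$\dist{\bar x}{F(p)}\to0$ as $p\to\bar p$. It has the {\it Aubin property}
there if, for some $\ell>0$ and some neighbourhoods $P_0$ of $\bar p$ and $V$
of $\bar x$,
$$
  F(q)\cap V\subseteq\cball{F(p)}{\ell\, d(p,q)},\qquad\forall p,q\in P_0.
$$
It is {\it calm} there if this is required only for $p=\bar p$.

\begin{remark}\label{rem:drc}
Let $\bar x\in\Sigma(\bar p)$. The dual regularity condition of \cite{Uder26}
with constant $\tau>0$ requires that $\|A(p,\cdot)^*y^*+x^*\|\ge\tau$ in the
following situation. The pair $(p,x)$ is near $(\bar p,\bar x)$ and
$x\notin\Sigma(p)$. The vectors $y^*,x^*$ have norm at most $1$ and are normal,
at $A(p,x)$ and at $x$, to the smallest enlargements of $Q(p)$ and of $C(p)$
containing these points. Finally, $\|y^*\|=1$ if $A(p,x)\notin Q(p)$, and
$\|x^*\|=1$ otherwise. Suppose that this condition holds, that $C$ and $Q$ are
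l.s.c.\ at $(\bar p,\bar x)$ and at $(\bar p,A(\bar p,\bar x))$, and that
$A(\cdot,\bar x)$ is continuous at $\bar p$. Then \cite[Theorem 3.1]{Uder26}
gives (EB) on a neighbourhood of $(\bar p,\bar x)$, with $\kappa=2/\tau$. Only
(EB) is used below.
\end{remark}

\subsection{Tools from convex analysis}

Given $u_1,\dots,u_N\in\Usfer\subseteq\R^{n+1}$ and $b_1,\dots,b_N\in\R$,
define for $K\in\Kc$
\begin{equation}\label{eq:Pi}
  \Pi(K)=\{x\in\R^{n+1}:\ \langle u_i,x\rangle\le h_K(u_i)+b_i,\quad
  i=1,\dots,N\}.
\end{equation}
The inequalities in (\ref{eq:Pi}) are called {\it rows}. A row is {\it active}
at $x$ if it holds there with equality. The largest violation of a row at $x$
is
$$
  \rho_K(x)=\max_i\big(\langle u_i,x\rangle-h_K(u_i)-b_i\big)_+ .
$$

\begin{lemma}\label{lem:metric}
Suppose that:
\begin{itemize}
\item[(i)] $\{u_1,\dots,u_N\}$ is a $\delta/8$-net of $\Usfer$;
\item[(ii)] $\eps\le b_i\le\eps+\delta/4$ for every $i$.
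\end{itemize}
Then, for all $K,K'\in\Kc$ and $x\in\R^{n+1}$:
\begin{itemize}
\item[(t)] $\dist{x}{K}\le(1+\eta)(\rho_K(x)+\eps)$, and
$\cball{K}{\eps}\subseteq\Pi(K)\subseteq\cball{K}{(1+\eta)\eps}$;
\item[(tt)] $\rho_K(x)\le\dist{x}{\Pi(K)}\le(1+\eta)\rho_K(x)$;
\item[(ttt)] $\rho_K(x)\le\exc{K'}{K}$ whenever $x\in\Pi(K')$.
\end{itemize}
\end{lemma}

\begin{proof}
(t) Let $x_0$ be the projection of $x$ onto $K$. One may assume that
$x=x_0+su$, with $s>0$ and $u\in\Usfer$. Put $\alpha=\delta/8$ and choose $i$
with $\|u_i-u\|\le\alpha$. For $z\in K$ one has $\langle u,z-x_0\rangle\le0$
and $\|z-x_0\|\le2$, so $h_K(u_i)\le\langle u_i,x_0\rangle+2\alpha$. Since
$\langle u_i,u\rangle\ge1-\alpha^2/2$,
$$
  s(1-\alpha^2/2)\le\rho_K(x)+b_i+2\alpha\le(1+\eta/2)(\rho_K(x)+\eps).
$$
As $(1+\eta)(1-\alpha^2/2)\ge1+\eta/2$, the inequality in (t) follows. It gives
the second inclusion, while the first one follows from $b_i\ge\eps$.

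(tt) The first inequality holds because the $u_i$ are unit vectors. Put
$r=\rho_K(x)$. Each affine function $\langle u_i,\cdot\rangle-h_K(u_i)-b_i$ is
at most $r$ at $x$ and at most $-\eps$ at $x_0$. Hence
$x+\frac{r}{r+\eps}(x_0-x)\in\Pi(K)$. By (t), this point is within $(1+\eta)r$
of $x$.

(ttt) It suffices to note that $h_{K'}\le h_K+\exc{K'}{K}$ on $\Usfer$.
\end{proof}

\subsection{Tools from convex geometry}

Let $\Omega$ be the closed ball of radius $4$ centred at the origin of $\R^n$.
The {\it distortion} of an ellipsoid $E=z+M\Uball$ with semi-axes
$s_1,\dots,s_n$ is
$$
  \sigma(E)=\det\big(t^{-1/2}M+t^{1/2}M^{-1}\big)
  =\prod_{k=1}^n\left(\frac{s_k}{\sqrt t}+\frac{\sqrt t}{s_k}\right)\ge2 .
$$
It measures how far $E$ is from being a ball of radius $\sqrt t$. Each ratio
$s_k/\sqrt t$ lies between $1/\sigma(E)$ and $\sigma(E)$, and so does the
product of these ratios.

Call $f:\Omega\to\R$ {\it admissible} if it is convex and $2$-Lipschitz. For
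such an $f$ and for $y\in\R^n$ with $\|y\|\le3$, put
$$
  \varphi_y(\xi)=f(\xi)-\langle y,\xi\rangle-
  \min_\Omega\big(f-\langle y,\cdot\rangle\big),\qquad\xi\in\Omega .
$$
The next lemma describes all the sets $[\varphi_y\le t]$ by a family of
ellipsoids in which large distortions are rare.

\begin{lemma}[Covering lemma]\label{lem:cover}
For every admissible $f$ there is a finite family $\mathcal F$ of ellipsoids
contained in $\Omega$ such that:
\begin{itemize}
\item[(t)] $\sum_{E\in\mathcal F}\sigma(E)\le(128n)^n\,t^{-n/2}$;
\item[(tt)] for every $y$ with $\|y\|\le3$, some $E\in\mathcal F$ satisfies
$E\subseteq[\varphi_y\le8t]$ and $[\varphi_y\le t]\subseteq34n^2E$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $y$ and a minimizer $\xi_0$ of $\varphi_y$. Since $\varphi_y$ is
$5$-Lipschitz, $\varphi_y\le40$ on $\Omega$. By convexity, $[\varphi_y\le t]$
contains $\xi_0+\frac t{40}(\Omega-\xi_0)$, a ball of radius $t/10$. John's
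theorem \cite{John48} states that every convex body in $\R^n$ contains an
ellipsoid $E$ such that $nE$ contains the body. So there is an ellipsoid
$E_y=z_y+M_y\Uball$ with
$$
  E_y\subseteq[\varphi_y\le t]\subseteq nE_y,
$$
and its semi-axes lie in $[t/(10n),4]$. For $\xi\in\Omega$, put
$\lambda=1+\varphi_y(\xi)/t$ and $\xi'=\xi_0+(\xi-\xi_0)/\lambda$. Then
$\xi_0,\xi'\in[\varphi_y\le t]$ and $\xi=\lambda\xi'-(\lambda-1)\xi_0$.
Therefore
\begin{equation}\label{eq:growth}
  \|M_y^{-1}(\xi-z_y)\|\le n\big(1+2\varphi_y(\xi)/t\big),
  \qquad\forall\xi\in\Omega .
\end{equation}

Put $\beta=1/(16n)$ and consider the ellipsoids
$$
  D_y=y+z_y+\beta\,(M_y+tM_y^{-1})\Uball,\qquad\|y\|\le3 .
$$
They lie in the ball of radius $8$ centred at the origin, and
$\vol D_y=\beta^nt^{n/2}\sigma(E_y)\vol\Uball$. Thus the pairwise disjoint
families of such ellipsoids have bounded cardinality. Choose a maximal one,
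and let $\mathcal F$ consist of the corresponding $E_y$. Comparing volumes
gives (t).

By maximality, (tt) will follow once it is shown that
\begin{equation}\label{eq:engulf}
  D_{y_1}\cap D_{y_2}\ne\varnothing\quad\Longrightarrow\quad
  E_1\subseteq[\varphi_2\le8t]\ \hbox{ and }\
  [\varphi_2\le t]\subseteq34n^2E_1,
\end{equation}
where the index $k\in\{1,2\}$ stands for $y_k$. The function
$l=\varphi_1-\varphi_2$ is affine, with gradient $y_2-y_1$. It satisfies
$l\le t$ on $E_1$ and $l\ge-t$ on $E_2$. Put $a_1=t-l(z_1)$ and
$a_2=t+l(z_2)$. The two bounds on $l$ say that $\|M_k(y_2-y_1)\|\le a_k$.
Consequently,
\begin{equation}\label{eq:cross}
  \varphi_2=\varphi_1-l\le2a_1\ \hbox{ on }E_1,\qquad
  \varphi_1=\varphi_2+l\le2a_2\ \hbox{ on }E_2 .
\end{equation}
A common point of $D_{y_1}$ and $D_{y_2}$ can be written as
$$
  y_1+\zeta_1+\xi_1=y_2+\zeta_2+\xi_2,\qquad
  \xi_k=z_k+\beta M_kv_k,\quad\zeta_k=\beta tM_k^{-1}v_k,\quad\|v_k\|\le1 .
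$$
On the one hand,
$$
  \langle y_2-y_1,\xi_2-\xi_1\rangle=l(\xi_2)-l(\xi_1)
  \ge(1-\beta)(a_1+a_2)-2t .
$$
On the other hand, $\xi_1\in E_1$, so (\ref{eq:growth}) and (\ref{eq:cross})
give
$$
  \|M_2^{-1}(\xi_2-\xi_1)\|\le\beta+n(1+4a_1/t)\le2n(1+2a_1/t).
$$
Hence $|\langle\zeta_2,\xi_2-\xi_1\rangle|\le(t+2a_1)/8$. Symmetrically,
$|\langle\zeta_1,\xi_2-\xi_1\rangle|\le(t+2a_2)/8$. Altogether,
$$
  0\ge-\|\xi_2-\xi_1\|^2=\langle y_2-y_1+\zeta_2-\zeta_1,\xi_2-\xi_1\rangle
  \ge\tfrac{11}{16}(a_1+a_2)-\tfrac94t ,
$$
so that $a_1+a_2\le4t$. As $a_1,a_2\ge0$, (\ref{eq:cross}) yields the first
inclusion in (\ref{eq:engulf}). It also yields $\varphi_1\le8t$ on $E_2$,
whence $E_2\subseteq17nE_1$ by (\ref{eq:growth}). By (\ref{eq:dil}),
$[\varphi_2\le t]\subseteq nE_2\subseteq34n^2E_1$.
\end{proof}

The ellipsoids can be taken from a list that does not depend on $f$.

\begin{lemma}\label{lem:list}
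There is a countable family $\Ec$ of ellipsoids contained in $\Omega$,
depending only on $n$ and $t$, such that:
\begin{itemize}
\item[(t)] $\sum_{E\in\Ec}\sigma(E)^{-(n+1)^2}\lesssim m$;
\item[(tt)] for every admissible $f$ there is a finite family
$\Ec(f)\subseteq\Ec$, with $\sum_{E\in\Ec(f)}\sigma(E)\lesssim m$, such that
for every $y$ with $\|y\|\le3$ some $E\in\Ec(f)$ satisfies
\begin{equation}\label{eq:fit}
  \tfrac12E\subseteq[\varphi_y\le8t]\qquad\hbox{and}\qquad
  [\varphi_y\le t]\subseteq E^+:=\Omega\cap70n^2E .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
For an integer $k\ge1$, consider the ellipsoids $z+M\Uball\subseteq\Omega$
with distortion in $[2^k,2^{k+1})$. Their semi-axes lie between $2r_k$ and
$2^{k+1}\sqrt t$, where $r_k=2^{-k-2}\sqrt t$. Let $\Ec_k$ be a maximal
$r_k$-separated family of them for the distance $\|z-z'\|+\|M-M'\|$, where the
operator norm is used for matrices. A volume comparison in the space of pairs
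$(z,M)$ gives
$$
  \#\Ec_k\lesssim(2^k/\sqrt t)^n\,(4^k)^{n(n+1)/2}\lesssim2^{kn(n+2)}m .
$$
Since $(n+1)^2=n(n+2)+1$, the family $\Ec=\bigcup_k\Ec_k$ satisfies (t).

Let $E'\subseteq\Omega$ be an ellipsoid with distortion in $[2^k,2^{k+1})$.
Then $\haus{E}{E'}\le r_k$ for some $E\in\Ec_k$. As the semi-axes of $E$ are at
least $2r_k$, comparing support functions gives
$\frac12E\subseteq E'\subseteq2E$. Moreover, $\sigma(E)\le2\sigma(E')$.
Replacing in this way each member of the family in Lemma \ref{lem:cover}, and
using (\ref{eq:dil}), one obtains (tt).
\end{proof}

\subsection{A probabilistic estimate}

Let $u_1,u_2,\dots$ be independent and uniformly distributed on
$\Usfer\subseteq\R^{n+1}$. Fix $e\in\Usfer$ and identify $e^\perp$ with
$\R^n$. If $\langle u_i,e\rangle>0$, let $\xi_i\in\R^n$ be determined by
$u_i=(e+\xi_i)/\|e+\xi_i\|$. Otherwise $\xi_i$ is regarded as belonging to no
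subset of $\R^n$. The density of $\xi_i$ is proportional to
$(1+\|\xi\|^2)^{-(n+1)/2}$, so
\begin{equation}\label{eq:density}
  \vol S\lesssim\Prob(\xi_i\in S)\lesssim\vol S
  \qquad\hbox{for every Borel set }S\subseteq\Omega .
\end{equation}

The {\it level} of an index $i\ge1$ is the integer $j$, possibly negative,
such that $2^{j+1}m<i\le2^{j+2}m$. Put $\lambda_j=10^{-4}(1+|j|)^{-2}$. Given
$E=z+M\Uball\in\Ec$, call {\it $j$-cell} any translate of $\lambda_jE$
contained in $E^+$. Among the centres of the $j$-cells, choose a maximal
$\lambda_j/2$-separated set for the norm $\|M^{-1}\cdot\|$, and let
$\mathcal T_j$ consist of the translates of $\frac12\lambda_jE$ with these
centres. The members of $\mathcal T_j$ lie in $\Omega$, their number is
$\lesssim\lambda_j^{-n}$, and every $j$-cell contains one of them.

Let $H_j$ be the event that some member of $\mathcal T_j$ contains none of the
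points $\xi_k$ with $1\le k\le2^jm$. Define the random set of indices
$$
  I_e(E)=\{i\ge1:\ \xi_i\in E^+,\hbox{ and $H_j$ occurs for the level $j$ of }i\}.
$$

\begin{lemma}\label{lem:moment}
Let $q=(n+1)\big((n+1)^2+2\big)$. Then
$\mathbb E\,(\#I_e(E))^q\lesssim\sigma(E)$ for every $E\in\Ec$.
\end{lemma}

\begin{proof}
Put $\mu_j=2^jm\vol E$ and $w_j=(1+|j|)^{2n}$. Let $Y_j$ be the number of
indices $i$ of level $j$ with $\xi_i\in E^+$. Then
$\#I_e(E)=\sum_j\mathbf 1_{H_j}Y_j$. The variable $Y_j$ is independent of
$H_j$ and is binomial, with mean $\lesssim\mu_j$ by (\ref{eq:density}). Hence
$\mathbb EY_j^q\lesssim\mu_j+\mu_j^q$, and Minkowski's inequality gives
\begin{equation}\label{eq:mink}
  \big(\mathbb E\,(\#I_e(E))^q\big)^{1/q}\lesssim
  \sum_{j\in\mathbb Z}\Prob(H_j)^{1/q}\big(\mu_j^{1/q}+\mu_j\big).
\end{equation}
The terms with $\mu_j\le1$ are dominated by a geometric series, and their sum
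is $\lesssim1$.

By (\ref{eq:density}), a given member of $\mathcal T_j$ contains $\xi_k$ with
a probability $\varpi\ge c\vol E/w_j$, where $c>0$ depends only on $n$. It
contains none of the first $\lfloor2^jm\rfloor$ points with probability at
most $\exp(1-\varpi2^jm)$. Therefore
$$
  \Prob(H_j)\lesssim w_j\exp(-c\mu_j/w_j)\lesssim w_j(w_j/\mu_j)^{2q},
$$
and each term of (\ref{eq:mink}) with $\mu_j>1$ is $\lesssim w_j^3/\mu_j$.
Since $1/\sigma(E)\lesssim m\vol E\lesssim\sigma(E)$, for such $j$ one has
$1+|j|\lesssim(1+\log\sigma(E))(1+\log\mu_j)$. The $\mu_j$ form a geometric
sequence of ratio $2$, so these terms add up to
$\lesssim(1+\log\sigma(E))^{6n}$. The claim follows, because
$(1+\log\sigma)^{6nq}\lesssim\sigma$ for $\sigma\ge2$.
\end{proof}

\section{Stable polyhedral approximations under metric perturbations}
\label{Sect:3}

\subsection{A universal system of inequalities}

Let $\psi(s)=\frac12+\frac1\pi\arctan s$, and define the offsets
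\begin{equation}\label{eq:offsets}
  b_i=\eps+\frac\delta4\,\psi\Big(\log_2\frac im\Big),\qquad i=1,2,\dots
\end{equation}
They increase and stay in $(\eps,\eps+\delta/4)$. Since
$\psi(j+1)-\psi(j)\ge\frac17(1+|j|)^{-2}$ for every integer $j$,
\begin{equation}\label{eq:gap}
  b_i-b_k>\frac{\delta}{28(1+|j|)^2}\qquad
  \hbox{whenever $i$ has level $j$ and }1\le k\le2^jm .
\end{equation}

\begin{theorem}[Stable approximation of worst-case optimal size]\label{thm:main}
For every $n\ge1$ there is a constant $c_n$ with the following property. Let
$\eps,\eta\in(0,1]$ and $\delta=\eta\eps$. Suppose that:
\begin{itemize}
\item[(i)] $N\ge c_n\delta^{-n}\log(2/\delta)$;
\item[(ii)] $u_1,\dots,u_N$ are independent and uniformly distributed on the
unit sphere of $\R^{n+1}$;
\item[(iii)] $b_1,\dots,b_N$ are given by (\ref{eq:offsets}).
\end{itemize}
Then, with probability at least $0.99$, the hypotheses of Lemma
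\ref{lem:metric} hold and the map $\Pi$ in (\ref{eq:Pi}) satisfies,
simultaneously for all $K,K'\in\Kc$:
\begin{itemize}
\item[(t)] $\cball{K}{\eps}\subseteq\Pi(K)\subseteq\cball{K}{(1+\eta)\eps}$;
\item[(tt)] $\exc{\Pi(K')}{\Pi(K)}\le(1+\eta)\,\exc{K'}{K}$;
\item[(ttt)] $\fc(\Pi(K))\le c_n(\eta\eps)^{-n/2}$.
\end{itemize}
\end{theorem}

\begin{proof}
Regard $u_1,\dots,u_N$ as the first terms of an infinite independent sequence.
The sphere is covered by $\lesssim\delta^{-n}$ caps of radius $\delta/16$, each
of probability at least $c\delta^n$, with $c>0$ depending only on $n$. If $c_n$
is large enough, then with probability at least $0.995$ each cap contains one
of $u_1,\dots,u_N$. Assume that this happens. Then Lemma \ref{lem:metric}
applies and gives (t) and (tt). In particular, $\Pi(K)$ is a polytope. It
remains to count its faces.

Since $\Pi(K+z)=\Pi(K)+z$, it suffices to consider $K\subseteq\Uball$. Fix a
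finite $1/4$-net $\mathcal N$ of $\Usfer$, depending only on $n$. For
$e\in\mathcal N$, the function
$$
  f_e(\xi)=h_K(e+\xi)+\eps\|e+\xi\|,\qquad\xi\in\Omega\subseteq e^\perp,
$$
is admissible. Note that $1\le\|e+\xi\|\le5$ on $\Omega$.

\medskip\noindent
{\it Claim. For every boundary point $x$ of $\Pi(K)$ there are
$e\in\mathcal N$ and $E\in\Ec(f_e)$ such that the indices of all the rows
active at $x$ belong to $I_e(E)$.}
\medskip

By (t), $x=x_0+su$, where $x_0$ is the projection of $x$ onto $K$,
$u\in\Usfer$ and $\eps\le s\le\eps+\delta\le2\eps$. Choose $e\in\mathcal N$
with $\|e-u\|\le1/4$. If row $i$ is active at $x$, then
$$
  \eps\le b_i=\langle u_i,x\rangle-h_K(u_i)\le s\langle u_i,u\rangle .
$$
Hence $\langle u_i,u\rangle\ge1/2$ and $\langle u_i,e\rangle\ge1/4$, which
implies $\xi_i\in\Omega$.

Let $y$ be the orthogonal projection of $x$ onto $e^\perp$, so that
$\|y\|\le3$. Choose $E\in\Ec(f_e)$ satisfying (\ref{eq:fit}). The function
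$g(\xi)=f_e(\xi)-\langle e+\xi,x\rangle$ satisfies
$\varphi_y=g-\min_\Omega g$ and
$$
  g(\xi)\ge(\eps-s)\|e+\xi\|\ge-5\delta=-t\qquad\hbox{on }\Omega .
$$
Let row $i$ be active at $x$, and let $j$ be the level of $i$. Then
$g(\xi_i)=(\eps-b_i)\|e+\xi_i\|\le0$. It follows that
$\varphi_y(\xi_i)\le t$, so $\xi_i\in E^+$. It also follows that
$\min_\Omega g\le0$, so $g\le8t=40\delta$ on $\frac12E$.

To see that $H_j$ occurs, consider the convex function
$$
  G(\xi)=g(\xi)+(b_i-\eps)\|e+\xi\|
  =h_K(e+\xi)+b_i\|e+\xi\|-\langle e+\xi,x\rangle .
$$
It vanishes at $\xi_i$ and is at most $42\delta$ on $\frac12E$. Let $T$ be the
image of $\frac12E$ under the homothety with centre $\xi_i$ and ratio
$2\lambda_j$. Since $E^+$ is convex, $T$ is a $j$-cell. By convexity of $G$,
$$
  G\le84\lambda_j\delta<\frac{\delta}{28(1+|j|)^2}\qquad\hbox{on }T .
$$
Now let $1\le k\le2^jm$ and $\xi_k\in\Omega$. Since $k<i\le N$, the point $x$
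satisfies row $k$, which means that $G(\xi_k)\ge(b_i-b_k)\|e+\xi_k\|$. By
(\ref{eq:gap}), $\xi_k\notin T$. As $T$ contains a member of $\mathcal T_j$,
the event $H_j$ occurs. Thus $i\in I_e(E)$, and the Claim is proved.

\medskip
Every nonempty proper face of $\Pi(K)$ is the set of the points of $\Pi(K)$ at
which certain $n+1$ rows, not necessarily distinct, are all active. Indeed,
among the rows active on the whole face it suffices to take a maximal set with
linearly independent normals. By the Claim,
$$
  \fc(\Pi(K))\le1+\sum_{e\in\mathcal N}\ \sum_{E\in\Ec(f_e)}(\#I_e(E))^{n+1}.
$$
Put $r=(n+1)^2$ and $q=(n+1)(r+2)$. For all $Z\ge0$ and $\sigma>0$ one has
$Z^{n+1}\le\sigma+Z^q\sigma^{-r-1}$, as is seen by distinguishing whether
$Z^{n+1}\le\sigma$ or not. Therefore
$$
  \fc(\Pi(K))\le1+\sum_{e\in\mathcal N}\ \sum_{E\in\Ec(f_e)}\sigma(E)+R,
  \qquad
  R=\sum_{e\in\mathcal N}\ \sum_{E\in\Ec}\frac{(\#I_e(E))^q}{\sigma(E)^{r+1}}.
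$$
The first double sum is $\lesssim m$ for every $K$, by Lemma
\ref{lem:list}(tt). The random variable $R$ does not depend on $K$. By Lemmas
\ref{lem:moment} and \ref{lem:list}(t),
$$
  \mathbb ER\lesssim\sum_{E\in\Ec}\sigma(E)^{-r}\lesssim m .
$$
By Markov's inequality, $R\lesssim m$ with probability at least $0.995$. Since
$m=(\eta\eps)^{-n/2}\ge1$, assertion (ttt) follows.
\end{proof}

\begin{remark}\label{rem:main}
(i) The order in (ttt) is optimal in both $\eps$ and $\eta$, even if only
facets are counted and (tt) is dropped. If a polytope satisfies the inclusions
in (t) for $K=\Uball$, then for each $u\in\Usfer$ it has a unit facet normal
$v$ with $\langle u,v\rangle\ge(1+\eps)/(1+\eps+\delta)\ge1-\delta$. Its facet
normals thus form a $\sqrt{2\delta}$-net, and their number is at least of
order $\delta^{-n/2}$.

(ii) By (tt), $\Pi$ is monotone for inclusion and $(1+\eta)$-Lipschitz for the
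Hausdorff distance. Moreover, it follows from (\ref{eq:Pi}) that
$$
  \lambda\Pi(K)+(1-\lambda)\Pi(K')\subseteq\Pi(\lambda K+(1-\lambda)K'),
  \qquad\lambda\in[0,1].
$$
So, if $P$ is a convex subset of a normed space and $C:P\to\Kc$ has a convex
graph, then $\Pi\circ C$ has a convex graph too. This is the kind of
dependence considered in \cite[Section 4]{Uder26}.

(iii) The system (\ref{eq:Pi}) has many more rows than $\Pi(K)$ has facets. As
noted in the Introduction, this is unavoidable when the normals are fixed. The
theorem says that, for every $K$, most of the rows are redundant. No claim is
made about the time needed to discard them.
\end{remark}

\subsection{Convergence and error bounds for the approximated problems}

For each pair $\eps,\eta$, fix in $\X$ and in $\Y$ a map with the properties
listed in Theorem \ref{thm:main}. Both maps are denoted by $\Pi$. If the
values of $C$ and $Q$ lie in balls of radius $1$, consider the polyhedral
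family
$$
  \hbox{find } x\in\Pi(C(p)) \hbox{ such that } A(p,x)\in\Pi(Q(p)).
  \leqno({\rm SFP}_p^\eps)
$$
For every $p$, its two polytopes have $O((\eta\eps)^{-(\dim\X-1)/2})$ and
$O((\eta\eps)^{-(\dim\Y-1)/2})$ faces. Let $\Sigma_\eps$ and $\nu_\eps$ be its
solution map and its merit function. When $\Sigma(p)\ne\varnothing$, put
$$
  \omega_p(\eps)=\exc{[\nu(p,\cdot)\le\eps]}{\Sigma(p)}.
$$

\begin{theorem}[Convergence and stability of $\Sigma_\eps$]\label{thm:sfp}
With reference to a family $({\rm SFP}_p)$, suppose that each value of $C$ and
of $Q$ lies in a ball of radius $1$. Then:
\begin{itemize}
\item[(t)] if $\Sigma(p)\ne\varnothing$, then
$\Sigma(p)\subseteq\Sigma_\eps(p)$, $\omega_p(\eps)\to0$ as $\eps\downarrow0$,
and
$$
  \omega_p(\eps)\le\haus{\Sigma_\eps(p)}{\Sigma(p)}\le(1+\eta)\,\omega_p(\eps).
$$
\end{itemize}
Suppose in addition that {\rm(EB)} holds on $P_0\times V$, and let
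$(p,x)\in P_0\times V$. Then:
\begin{itemize}
\item[(tt)] $\dist{x}{\Sigma_\eps(p)}\le(1+\eta)\kappa\,\nu_\eps(p,x)$;
moreover, $\dist{x}{\Sigma(p)}\le(1+\eta)\kappa\,\eps$ if
$x\in\Sigma_\eps(p)$;
\item[(ttt)] if $x\in\Sigma_\eps(q)$ for some $q\in P$, then
$\dist{x}{\Sigma_\eps(p)}\le(1+\eta)\kappa\,\Delta$, where
$$
  \Delta=\max\big\{\exc{C(q)}{C(p)},\ \exc{Q(q)}{Q(p)}+\|A(q,x)-A(p,x)\|\big\}.
$$
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main}(t),
\begin{equation}\label{eq:sandwich}
  [\nu(p,\cdot)\le\eps]\subseteq\Sigma_\eps(p)\subseteq
  [\nu(p,\cdot)\le(1+\eta)\eps].
\end{equation}
The first inclusion gives $\Sigma(p)\subseteq\Sigma_\eps(p)$ and the lower
estimate in (t). The sets $[\nu(p,\cdot)\le\eps]$ are compact and decrease to
$\Sigma(p)$, so $\omega_p(\eps)\to0$. Let $x\in\Sigma_\eps(p)$ and let $x_0$
be its projection onto $\Sigma(p)$. By convexity, the point
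$x_0+(x-x_0)/(1+\eta)$ belongs to $[\nu(p,\cdot)\le\eps]$, and its projection
onto $\Sigma(p)$ is again $x_0$. Hence $\|x-x_0\|\le(1+\eta)\omega_p(\eps)$,
which completes the proof of (t).

Now let $(p,x)\in P_0\times V$. The second estimate in (tt) follows from
(\ref{eq:sandwich}) and (EB). Put
$$
  r=\max\{\rho_{C(p)}(x),\ \rho_{Q(p)}(A(p,x))\}.
$$
By Lemma \ref{lem:metric}(t), $\nu(p,x)\le(1+\eta)(r+\eps)$. By (EB), there is
$x_0\in\Sigma(p)$ with $\|x-x_0\|\le(1+\eta)\kappa(r+\eps)$. Each linear
inequality defining $\Sigma_\eps(p)$ is violated by at most $r$ at $x$, and
holds with slack at least $\eps$ at $x_0$. So
$x+\frac r{r+\eps}(x_0-x)\in\Sigma_\eps(p)$, and
$$
  \dist{x}{\Sigma_\eps(p)}\le(1+\eta)\kappa\,r .
$$
By Lemma \ref{lem:metric}(tt), $r\le\nu_\eps(p,x)$, which proves the first
estimate in (tt). If $x\in\Sigma_\eps(q)$, then $r\le\Delta$, by Lemma
\ref{lem:metric}(ttt) and because $\rho_{Q(p)}$ is $1$-Lipschitz. This proves
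(ttt).
\end{proof}

\begin{remark}
For the original family, (EB) gives $\dist{x}{\Sigma(p)}\le\kappa\Delta$ when
$p\in P_0$ and $x\in\Sigma(q)\cap V$. Assertion (ttt) says that this estimate
survives with the loss of the factor $1+\eta$ only, however small $\eps$ is.
For instance, let (EB) hold on $\{\bar p\}\times\X$, and let the excesses
$\exc{C(q)}{C(\bar p)}$, $\exc{Q(q)}{Q(\bar p)}$ and the operator norm of
$A(q,\cdot)-A(\bar p,\cdot)$ be $O(d(q,\bar p))$ as $q\to\bar p$. Then
$\exc{\Sigma_\eps(q)}{\Sigma_\eps(\bar p)}=O(d(q,\bar p))$ uniformly in
$\eps$. In other words, the maps $\Sigma_\eps$ are uniformly Lipschitz upper
semicontinuous at $\bar p$.
\end{remark}

\subsection{A condition for uniform calmness and the uniform Aubin property}

The data may now be unbounded. Given $\bar x\in\Sigma(\bar p)$ and
$r\in(0,1]$, put $\bar y=A(\bar p,\bar x)$ and
$$
  \hat C(p)=C(p)\cap\cball{\bar x}{r},\qquad
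  \hat Q(p)=Q(p)\cap\cball{\bar y}{r}.
$$
A hat marks the objects associated with these truncated data. By Remark
\ref{rem:drc}, hypothesis (iv) below follows from (i), (iii) and the dual
regularity condition.

\begin{corollary}\label{cor:local}
With reference to a family $({\rm SFP}_p)$, let $\bar x\in\Sigma(\bar p)$.
Suppose that:
\begin{itemize}
\item[(i)] $C$ and $Q$ are l.s.c.\ at $(\bar p,\bar x)$ and at
$(\bar p,\bar y)$, respectively;
\item[(ii)] $C$ and $Q$ are calm at these points;
\item[(iii)] $A$ is Lipschitz around $(\bar p,\bar x)$;
\item[(iv)] {\rm(EB)} holds on a neighbourhood of $(\bar p,\bar x)$.
\end{itemize}
Then there are $r\in(0,1]$, $\ell>0$ and neighbourhoods $P_0$ of $\bar p$ and
$V$ of $\bar x$, all independent of $\eps$ and $\eta$, such that:
\begin{itemize}
\item[(t)] $\Sigma(p)\cap V\subseteq\hat\Sigma_\eps(p)\cap V\subseteq
\cball{\Sigma(p)}{(1+\eta)\kappa\eps}$ for every $p\in P_0$;
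\item[(tt)] $\hat\Sigma_\eps(q)\cap V\subseteq
\cball{\hat\Sigma_\eps(p)}{\ell\,d(p,q)}$ for $p=\bar p$ and every $q\in P_0$.
\end{itemize}
If $C$ and $Q$ have the Aubin property at the points in (i), then (tt) holds
for all $p,q\in P_0$.
\end{corollary}

\begin{proof}
Choose $r\in(0,1]$ so small that the inclusions expressing the calmness, or
the Aubin property, of $C$ and $Q$ hold on $\cball{\bar x}{r}$ and
$\cball{\bar y}{r}$. By (i), for $p$ near $\bar p$ there is
$z\in C(p)\cap\cball{\bar x}{r/2}$. Let $x\in\hat C(q)$, let $x'$ be its
projection onto $C(p)$, and put $s=\|x-x'\|$. The point
$x'+\frac{s}{s+r/2}(z-x')$ belongs to $\hat C(p)$ and is within $4s$ of $x$.
Hence
$$
  \exc{\hat C(q)}{\hat C(p)}\le4\,\exc{\hat C(q)}{C(p)},
$$
and the same holds for $Q$. So the excesses of the truncated data are bounded
by a constant multiple of $d(p,q)$, for the pairs $p,q$ under consideration.

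By (i) and (iii), $\nu(p,x)\to0$ as $(p,x)\to(\bar p,\bar x)$. By (iv), the
projection $x_0$ of $x$ onto $\Sigma(p)$ then tends to $\bar x$, and
$A(p,x_0)$ tends to $\bar y$. Thus $x_0\in\hat\Sigma(p)$ for all $(p,x)$ in a
small neighbourhood $P_0\times V$. On this neighbourhood,
$$
  \dist{x}{\hat\Sigma(p)}=\dist{x}{\Sigma(p)}\le\kappa\nu(p,x)
  \le\kappa\hat\nu(p,x).
$$
It remains to apply Theorem \ref{thm:sfp} to the truncated family on $P_0$,
and to use (iii).
\end{proof}

\section{A negative result for approximations of individually optimal size}
\label{Sect:4}

Many convex sets can be approximated with far fewer than $\eps^{-n/2}$ faces.
For $K\in\Kc$ and $s>0$, let $\opt(K,s)$ be the least value of $\fc(S)$ over
the polytopes $S$ with $\haus{S}{K}\le s$. One might hope for a stable rule
whose size is always comparable with $\opt(K,\eps)$. No such rule exists, even
if ``comparable'' is understood very loosely. Below, $\log^*s$ is the number
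of times $\log_2$ must be applied to $s$ in order to reach a value at most $1$.

\begin{lemma}[\cite{ErdHaj68}]\label{lem:shift}
Suppose that the increasing $k$-tuples in $\{1,\dots,D\}$ are coloured with
$\chi$ colours, and that $(a_1,\dots,a_k)$ and $(a_2,\dots,a_{k+1})$ have
different colours whenever $a_1<\dots<a_{k+1}$. Then
$\log^*D\le k-1+\log^*\chi$.
\end{lemma}

\begin{proof}
For $k=1$ one has $D\le\chi$. For $k\ge2$, colour each $(k-1)$-tuple by the
set of the colours of its extensions to the right. The colour of
$(a_1,\dots,a_k)$ belongs to the set assigned to $(a_1,\dots,a_{k-1})$, but
not to the set assigned to $(a_2,\dots,a_k)$. So the hypothesis holds for
$k-1$ with $2^\chi$ colours, and the claim follows by induction.
\end{proof}

\begin{theorem}[Instability of individually optimal approximation]\label{thm:neg}
Let $n\ge1$, let $\theta\in(0,1]$, and let
$\Gamma:[1,+\infty)\to[1,+\infty)$ be nondecreasing. For every small $\eps>0$,
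let $\Phi_\eps$ assign a polytope to each $K\in\Kc$. Suppose that, for all
$K,K'\in\Kc$:
\begin{itemize}
\item[(i)] $\haus{\Phi_\eps(K)}{K}\le\eps$;
\item[(ii)] $\fc(\Phi_\eps(K))\le\Gamma(\opt(K,\theta\eps))$;
\item[(iii)] $\haus{\Phi_\eps(K)}{\Phi_\eps(K')}\le L_\eps\,\haus{K}{K'}$.
\end{itemize}
Then
$$
  \liminf_{\eps\downarrow0}\frac{L_\eps}{\log^*(1/\eps)}\ge
  \frac1{120\,\Gamma(80/\theta+7)}>0 .
$$
\end{theorem}

\begin{proof}
For small $\eps$, put
$$
  H=40\eps,\qquad D=\Big\lfloor\log_2\frac1{2H}\Big\rfloor,\qquad
  k=\Big\lfloor\frac{\log^*(1/\eps)}3\Big\rfloor,\qquad
  M=\Gamma(80/\theta+7).
$$
The test sets lie in the plane of the first two coordinates. For an increasing
tuple $\alpha=(a_1,\dots,a_k)$ in $\{1,\dots,D\}$, let $K_\alpha$ be the
convex hull of the segment $\{-\frac12\}\times[0,H]$ and of the sum of segments
$\frac Hk\sum_{i=1}^k[(0,0),(-2^{a_i},1)]$. Since $2^DH\le\frac12$, this set
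lies in the rectangle $[-\frac12,0]\times[0,H]$. Its support function is
\begin{equation}\label{eq:support}
  h_{K_\alpha}(v,w)=\max\Big\{\frac Hk\sum_{i=1}^k(w-2^{a_i}v)_+,\ \
  Hw_+-\frac v2\Big\}.
\end{equation}

The set $K_\alpha$ contains the left side and the bottom side of the
rectangle. The rest of its boundary is a monotone curve from $(-\frac12,H)$ to
$(0,0)$. Take these two points, the corner $(-\frac12,0)$, and one point of
the curve at each height in $(0,H)$ that is a multiple of $\theta\eps$. Their
convex hull is within $\theta\eps$ of $K_\alpha$ and has at most $40/\theta+3$
vertices. So $\opt(K_\alpha,\theta\eps)\le80/\theta+7$. By (ii),
$\Phi_\eps(K_\alpha)$ has at most $M$ vertices.

For a nonempty compact convex set $S$ and $a\in\{1,\dots,D\}$, put
$$
  \gamma_S(v)=h_S(v,1,0,\dots,0),\qquad
  T_S(a)=2\gamma_S(2^{-a})-\gamma_S(2^{1-a}).
$$
Then
\begin{equation}\label{eq:Tlip}
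  |T_S(a)-T_{S'}(a)|\le3\sqrt2\,\haus{S}{S'}\le5\,\haus{S}{S'}.
\end{equation}
If $\gamma_S$ is affine on $[2^{-a-1},2^{1-a}]$, then $T_S(a+1)=T_S(a)$. If
$S$ is a polytope with at most $M$ vertices, then $\gamma_S$ has fewer than
$M$ kinks, and each of them is interior to at most two such intervals. In that
case $T_S(a+1)\ne T_S(a)$ for at most $2M$ values of $a$.

For $w=1$ and $v\ge2^{-D}\ge2H$, the second entry in (\ref{eq:support}) is
nonpositive. A direct computation then gives
$T_{K_\alpha}(a)=\frac Hk\#\{i:\ a_i<a\}$. Put
$z_i(\alpha)=T_{\Phi_\eps(K_\alpha)}(a_i)$. By (i) and (\ref{eq:Tlip}),
\begin{equation}\label{eq:z}
  \Big|z_i(\alpha)-\frac{(i-1)H}k\Big|\le5\eps,\qquad i=1,\dots,k .
\end{equation}
Colour $\alpha$ by the vector
$(\lfloor kz_i(\alpha)/\eps\rfloor)_{i=1}^k$. By (\ref{eq:z}), at most
$\chi=(12k)^k$ colours occur. For small $\eps$ one has
$D\ge\log_2\log_2(1/\eps)$, and hence
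$$
  \log^*D\ge3k-2>k-1+\log^*\chi .
$$
By Lemma \ref{lem:shift}, there are $a_1<\dots<a_{k+1}$ such that
$\alpha=(a_1,\dots,a_k)$ and $\alpha'=(a_2,\dots,a_{k+1})$ have the same
colour.

For $v\le0$, the second entry in (\ref{eq:support}) is the support function of
the rectangle, so $h_{K_\alpha}$ and $h_{K_{\alpha'}}$ agree. For $v\ge0$, the
two sums differ in one term only, and $h_{K_\alpha}$ and $h_{K_{\alpha'}}$
differ by at most $Hw_+/k$. Thus $\haus{K_\alpha}{K_{\alpha'}}\le H/k$. For
$i<k$, both $z_{i+1}(\alpha)$ and $z_i(\alpha')$ are evaluations at $a_{i+1}$.
So (iii), (\ref{eq:Tlip}) and the equality of the colours give
$$
  |z_{i+1}(\alpha)-z_i(\alpha)|\le|z_{i+1}(\alpha)-z_i(\alpha')|+
  |z_i(\alpha')-z_i(\alpha)|\le\frac{(200L_\eps+1)\eps}k .
$$
At most $2M$ of these increments are nonzero. On the other hand,
(\ref{eq:z}) gives $z_k(\alpha)-z_1(\alpha)\ge H/2-10\eps=10\eps$. Therefore
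$200L_\eps+1\ge5k/M$, and the assertion follows.
\end{proof}

\begin{remark}
Take $P=\Kc$ with the Hausdorff distance, $C(p)=p$, $Q(p)=\Uball$ and $A=0$.
This family has $1$-Lipschitz data and satisfies (EB) everywhere with
$\kappa=1$. If $C$ is replaced by $\Phi_\eps\circ C$, the solution map becomes
$\Phi_\eps$. By Theorem \ref{thm:neg}, it cannot be Lipschitz uniformly in
$\eps$ when (i) and (ii) hold. So an error bound does not remove the
obstruction.
\end{remark}

\section{Conclusions}

In a fixed finite dimension, stability does not increase the worst-case order
of complexity of polyhedral approximation. One system of inequalities, whose
right-hand side is the support function plus fixed offsets, approximates every
convex subset of a unit ball with a total number of faces of that order, and
does so monotonically and with a Lipschitz constant close to $1$. A family of
``split'' feasibility problems with uniformly bounded data and an error bound
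can therefore be made polyhedral while keeping the error bound and the
Lipschitzian estimates derived from it. Uniform stability is lost if the size
must be nearly optimal for each individual set. It remains open whether the
growth $\log^*(1/\eps)$ in Theorem \ref{thm:neg} can be attained, how the best
constant $c_n$ depends on $n$, and whether the random normals can be replaced
by an explicit sequence.

\begin{thebibliography}{99}

\bibitem{AgPhYu10} Agarwal, P.K., Phillips, J.M., Yu, H.: Stability of
$\varepsilon$-kernels. arXiv:1003.5874 (2010)

\bibitem{ALMM19} Alon, N., Livni, R., Malliaris, M., Moran, S.: Private PAC
learning implies finite Littlestone dimension. In: Proc. 51st ACM Symposium on
Theory of Computing, 852--860 (2019)

\bibitem{AAFM22} Arya, R., Arya, S., da Fonseca, G.D., Mount, D.M.: Optimal
bound on the combinatorial complexity of approximating polytopes. ACM Trans.
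Algorithms 18(4) (2022); arXiv:1910.14459

\bibitem{ArFoMo17} Arya, S., da Fonseca, G.D., Mount, D.M.: On the
combinatorial complexity of approximating polytopes. Discrete Comput. Geom.
58, 849--870 (2017)

\bibitem{BarLar88} B\'ar\'any, I., Larman, D.G.: Convex bodies, economic cap
coverings, random polytopes. Mathematika 35, 274--291 (1988)

\bibitem{BroIva75} Bronshteyn, E.M., Ivanov, L.D.: The approximation of convex
sets by polyhedra. Siberian Math. J. 16, 852--853 (1975)

\bibitem{CenElf94} Censor, Y., Elfving, T.: A multiprojection algorithm using
Bregman projections in a product space. Numer. Algorithms 8, 221--239 (1994)

\bibitem{DGGT16} Devillers, O., Glisse, M., Goaoc, X., Thomasse, R.: Smoothed
complexity of convex hulls by witnesses and collectors. J. Comput. Geom. 7(2),
101--144 (2016)

\bibitem{Dudl74} Dudley, R.M.: Metric entropy of some classes of sets with
differentiable boundaries. J. Approx. Theory 10, 227--236 (1974)

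\bibitem{ErdHaj68} Erd\H{o}s, P., Hajnal, A.: On chromatic number of infinite
graphs. In: Theory of Graphs (Tihany, 1966), 83--98. Academic Press, New York
(1968)

\bibitem{EwLaRo70} Ewald, G., Larman, D.G., Rogers, C.A.: The directions of
the line segments and of the $r$-dimensional balls on the boundary of a convex
body in Euclidean space. Mathematika 17, 1--20 (1970)

\bibitem{HuXuYe24a} Huong, V.T., Xu, H.-K., Yen, N.D.: Stability analysis of
split equality and split feasibility problems. arXiv:2410.16856 (2024)

\bibitem{HuXuYe24b} Huong, V.T., Xu, H.-K., Yen, N.D.: Stability of
nonhomogeneous split equality and split feasibility problems with possibly
nonconvex constraint sets. arXiv:2411.11019 (2024)

\bibitem{John48} John, F.: Extremum problems with inequalities as subsidiary
conditions. In: Studies and Essays Presented to R. Courant, 187--204.
Interscience, New York (1948)

\bibitem{Kalt07} Kalton, N.J.: Coarse and uniform embeddings into reflexive
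spaces. Q. J. Math. 58, 393--414 (2007)

\bibitem{Lini92} Linial, N.: Locality in distributed graph algorithms. SIAM J.
Comput. 21, 193--201 (1992)

\bibitem{Mint62} Minty, G.J.: Monotone (nonlinear) operators in Hilbert space.
Duke Math. J. 29, 341--346 (1962)

\bibitem{Rieg21} Rieger, J.: A Galerkin approach to optimization in the space
of convex and compact subsets of $\R^d$. J. Global Optim. 79, 593--615 (2021)

\bibitem{Robi75} Robinson, S.M.: An application of error bounds for convex
programming in a linear space. SIAM J. Control 13, 271--273 (1975)

\bibitem{Uder26} Uderzo, A.: On Lipschitzian properties of multifunctions
defined implicitly by ``split'' feasibility problems. arXiv:2603.29703 (2026)

\end{thebibliography}

\end{document}
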